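# COMPUTATION-ALIGNED MEMORY ACCELERATES GROKKING EXPONENTIALLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network that groks stores its training set first and finds the underlying rule much later. Routing related examples to common parameters shortens the wait, but the existing theory of this effect covers only additive targets over a supplied dictionary. We analyze compositions of $k$ unknown unitary rules, which include modular arithmetic, multiplication in any finite group, and all permutation automata. The network learns the rules from final labels, using squared loss and weight decay, and each layer can memorize through $K$ routed experts. If the routes explain a fraction $\rho$ of the variance of the intermediate state, then $\sqrt K/\rho$ examples, times a polynomial factor, make **every second-order stationary point generalize**. Perturbed gradient descent then groks from any initial rules in polynomially many updates. On parity, aligned routing needs $\mathrm{poly}(k)$ updates where size-matched random routing needs $2^{\Omega(k)}$. The factor $\sqrt K/\rho$ also marks the boundary of efficient learning, assuming that noisy parity is hard. Without gold labels, routing by input prefix learns from about the square root of the input table, and solves noisy planted $k$-XOR at its conjectured computational threshold.

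## 1 INTRODUCTION

Long compositions are difficult to learn from their final answers. A correct step earns no credit until the other steps are also nearly correct, so gradients carry almost no information about it (Shalev-Shwartz et al., 2017). Memorization faces no such obstacle. A network may therefore fit its data long before it generalizes, as in grokking (Power et al., 2022), or never generalize within a feasible budget.

The ComRoute paper (Anonymous, 2027) proposes that the delay depends on which examples share parameters. In its experiments, aligned routing accelerates grokking, randomly scrambled groups also help, and expert specialization vanishes after the transition. Its theory supplies the features and adds the rules together, and its first-passage law separates routes by a constant factor. This leaves open how much alignment can buy when rules must be learned and composed, and whether it needs gold labels.

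To answer these questions, §2 routes the *memory*. Under weight decay, two examples that share a memory vector are cheaper to store if they need the same vector. When they pass through the same intermediate state, the network earns this saving by getting the *later* layers right, whatever the earlier layers do. The cost of memorization thus gives each layer its own learning signal. We prove that these signals remove every non-generalizing local minimum, even when most experts see at most one example.

| Route | Side information | Sufficient examples |
|---|---|---|
| By intermediate state | Noisy group labels | Polynomial in depth, vocabulary and states |
| By input prefix | None | $\widetilde O(n^{k/2})$ |
| By a random hash of the prefix into $K\ge n$ groups | None | $\widetilde O(n^{k-1/2}/\sqrt K)$ |

Table 1: **Consequences of one routing law.** There are $n$ tokens per position. The last two rows fix the depth, the number of states and the target error.

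## 2 ROUTED-MEMORY ANALYSIS

Theorem 1 describes the loss landscape and Theorem 2 the training trajectory. Proposition 3 evaluates specific routes, and Theorem 4 gives lower bounds. Full proofs are in the appendices.

### 2.1 Model, training, and generalization

**Definition 1 (Composition task).** Let $k\ge2$. An input $x=(s_0,x_1,\dots,x_k)$ has independent entries: a unit vector $s_0\in\mathbb C^p$ with $\mathbb E s_0s_0^*=I/p$, and tokens $x_\ell\in[n]$. Arbitrary unknown rules $g_\ell:[n]\to U(p)$ produce the states $s_\ell=g_\ell(x_\ell)s_{\ell-1}$. A training example also has routes $R_\ell\in[K_\ell]$ for $1\le\ell<k$, and a label satisfying $|y|\le2$ and $\mathbb E[y\mid x,R]=s_k$. The $N$ training examples are i.i.d.

**Definition 2 (Routed-memory network).** The trained parameters $\theta=(A,m,h)$ are transitions $A_\ell(x)\in U(p)$, expert vectors $m_\ell(u)\in\mathbb C^p$, and private vectors $h_i\in\mathbb C^p$. With a scalar gain $z$ and mobilities $\kappa_\ell$, the forward pass on example $i$ is

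$$a_0=zs_0,\qquad a_\ell=A_\ell(x_\ell)a_{\ell-1}+\sqrt{\kappa_\ell}\,m_\ell(R_\ell),\qquad \widehat y_i=A_k(x_k)a_{k-1}+\sqrt N h_i .$$

Write $\|v\|_N^2=N^{-1}\sum_i|v_i|^2$. For weight decay $\lambda\in(0,1]$, the objective is

$$\mathcal J=\tfrac12\|y-\widehat y\|_N^2+\tfrac\lambda2\big(|m|^2+|h|^2\big).\tag{1}$$

Held-out prediction uses neither routes nor memory. It equals $zf_A(x)$, where $f_A(x)=A_k(x_k)\cdots A_1(x_1)s_0$ is the *trunk*. Its error is $\mathcal E(A)=\mathbb E|f_A(x)-s_k|^2$.

The private vectors are taken from the ComRoute model. Decay on $A$ is omitted because unitary matrices have constant norm.

**Definition 3 (Training).** Derivatives use the product Frobenius and Euclidean metric. A point is *$\gamma$-stationary* if $|\nabla_\theta\mathcal J|\le\gamma$ and $\nabla_\theta^2\mathcal J\succeq-\gamma I$. *Perturbed gradient descent* starts from any $A$ and $m=h=0$, and takes geodesic gradient steps with learning rate $\beta$ on all of $\theta$. During the first $T_1$ updates, it adds a perturbation every $T_0$ updates, drawn uniformly from the tangent ball of radius $\nu$.

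### 2.2 Route alignment

**Assumption 1 (Aligned routes).** *For each $\ell$, the pair $(R_\ell,s_\ell)$ is independent of the later tokens. The loads $\pi_u=\Pr(R_\ell=u)$ are at most $2/K_\ell$. With $\bar s_u=\mathbb E[s_\ell\mid R_\ell=u]$, some $\rho_\ell\in(0,1]$ satisfies*

$$\rho_\ell I\preceq p\Sigma_\ell\preceq4\rho_\ell I,\qquad \Sigma_\ell=K_\ell\sum_u\pi_u^2\,\bar s_u\bar s_u^* .$$

For equal loads and centered states, $\Sigma_\ell$ is the covariance explained by the route. A route that determines the state has $\rho_\ell=1$. The learner is never told which state an expert represents.

**Assumption 2 (Sample size and mobility).** *Fix $\delta\in(0,1)$ and a large absolute constant $C_0$. Put*

$$d=np^2,\qquad Q=\sum_\ell\frac{K_\ell}{\rho_\ell},\qquad \epsilon=\frac{\delta}{\min\{C_0pk^5,\ (C_0k)^{k+1}\}} .$$

*Take $0<\eta\le\epsilon/Q^2$, $z=\eta$, $\kappa_\ell=\eta K_\ell/\rho_\ell$, and*

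$$N\ \ge\ \frac{k^3\log(Q/\epsilon)}{\epsilon^2}\ \max_\ell\frac{\sqrt{K_\ell d}+d}{\rho_\ell}.\tag{2}$$

### 2.3 Landscape, first passage, and the effect of grouping

**Theorem 1 (Stationary points generalize).** *Under Assumptions 1 and 2, there is $\gamma\ge1/\mathrm{poly}(k,n,p,1/\lambda,1/\eta)$ such that, with probability at least $0.99$, every $\gamma$-stationary point of (1) has $\mathcal E(A)\le\delta$. In particular, every local minimum does.*

The theorem places no mixing, commutativity or irreducibility condition on the rules. Weight decay is essential: at $\lambda=0$, private memory extends every trunk to a global minimum. The proof is in Appendix D.

**Theorem 2 (Grokking in polynomially many updates).** *Under Assumptions 1 and 2, one can choose $T_0,T_1,T_2,1/\beta,1/\nu,1/\mu\le\mathrm{poly}(k,n,p,1/\lambda,1/\eta,\log N)$ so that the following hold with probability at least $0.98$, from any initial trunk.*

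*(i)* Memorization. *For $\beta t\le\lambda^{-1/2}$, the training error satisfies $\|y-\widehat y\|_N^2\le C(e^{-\beta t}+\lambda)$, while $\mathcal E$ stays within $\delta$ of its initial value.*

*(ii)* Generalization. *For every $t\ge T_1$, $\mathcal E\le\delta$.*

*(iii)* Cleanup. *Suppose that after update $T_1$ the gain is also trained, with learning rate $\mu$. Then $\mathbb E|zf_A-s_k|^2\le\delta$ for every $t\ge T_2$. With noiseless labels, also $|m|^2+|h|^2\le\delta$.*

A Haar-random trunk has mean error $2$, so (i) exhibits a grokking delay that diverges as $\lambda\to0$. Part (iii) shows that the trunk eventually replaces the memory that trained it. The proof is in Appendix E.

**Permutation instance.** Let each rule permute $q$ states, with uniform initial state and uniform tokens. Encode states by centered, normalized one-hot vectors, so that $p=q-1$. Distinct codes are at least $\sqrt2$ apart. Nearest-code classification therefore has error at most $2\mathcal E$ for any $z>0$.

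**Proposition 3 (Three routes).** *In the permutation instance, Theorems 1 and 2 apply with the following sample sizes, and with a number of updates polynomial in them.*

*(a)* State routing. *Independently with probability $\sqrt\rho$, let $R_\ell$ be a fixed unknown relabeling of $s_\ell$, and otherwise let it be uniform on $[q]$. Then $N=\mathrm{poly}(k,n,q,1/\rho,1/\delta)$ suffices.*

*(b)* Prefix routing. *Let $R_\ell=(s_0,x_1,\dots,x_\ell)$. For fixed $k,\delta$, $N=\widetilde O(q\sqrt{qn^k}+nq^2)$ suffices.*

*(c)* Scrambled prefixes. *Fix $k,q,\delta$, and let $n\le K\le n^{k-1}$ with $n\to\infty$. In each layer with more than $CK\log n$ prefixes, assign them to $K$ experts by a uniformly random function. Use prefix routing elsewhere. With probability $1-o(1)$ over these functions, $N=\widetilde O(n^{k-1/2}/\sqrt K)$ suffices.*

By (b), products of $r\ge4$ elements of any group of order $q$ are learned, for fixed $r$, from $\widetilde O(q^{r/2+1})$ of the $q^r$ entries. No representation of the group is supplied. For $q=2$ and growing $n$, part (b) solves noisy planted $k$-partite XOR from $\widetilde O(n^{k/2})$ constraints. Part (c) gives one reason why scrambled groups can help: a fixed function of the input keeps some alignment. Appendix F gives the proof.

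### 2.4 Aligned routing versus random routing

The parity task has $q=n=2$ and $g_\ell(x)=(-1)^{\sigma_\ell x}$, with $x\in\{0,1\}$ and unknown $\sigma\in\{0,1\}^k$.

Its *$(K,\rho)$-routes*, for even $K$, are $R_\ell=(u,\ \omega_\ell(u)s_\ell\chi)$. Here the $\omega_\ell(u)$ are fixed hidden signs. For each example and layer, $u$ is uniform on $[K/2]$ and $\chi$ is an independent sign with mean $\sqrt\rho$. These routes satisfy Assumption 1 with parameters $K$ and $\rho$.

**Theorem 4 (Random-route comparison).** *(i)* Same network and optimizer. *Fix $\lambda,\delta$, let $k\to\infty$, and take $N=\lceil2^{k/2}\rceil$ parity examples. Use a Haar-random initial trunk and the hyperparameters of Theorem 2(ii) for exact state routing, with $\eta=\epsilon/Q^2$. State routing reaches $\mathcal E\le\delta$ in $\mathrm{poly}(k)$ updates with probability at least $0.98$. If the routes are replaced by independent fair bits, then $\mathcal E\ge1$ for $2^{\Omega(k)}$ updates with probability $1-o(1)$.*

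*(ii)* Any learner. *Averaged over uniform hidden signs, a sample with $(K,\rho)$-routes is within total variation*

$$\tfrac12\sqrt{\exp(kN^2\rho^2/K)-1}$$

*of a sample with independent uniform routes. Assume that parity with noise rate $1/4$ has no polynomial-time algorithm. If $\log K\le\mathrm{poly}(k)$ and $\sqrt K/\rho=k^{\omega(1)}$, then no polynomial-time learner attains held-out squared error $1/5$ with probability $2/3$ on all such instances with this noise rate.*

For this family, gradient descent succeeds when $\sqrt K/\rho$ is polynomial, and every efficient method fails when it is superpolynomial. Only the last assertion uses a hardness assumption. Appendix G gives both proofs.

## 3 RELATED WORK

**Grokking and routing.** Grokking has been analyzed through a transition between implicit biases (Lyu et al., 2024) and through sample bounds for modular addition (Mohamadi et al., 2024). ComRoute is the closest work. We take from it the private memory, the observation that decay preserves a residual signal, and the size-matched control. Fixed hash routing is due to Roller et al. (2021). Niu (2026) finds empirically that repeated reads of a shared memory enable compositional grokking.

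**Learning long compositions.** Efficient gradient-based guarantees typically use intermediate targets (Wies et al., 2023; Kim & Suzuki, 2025) or easier instances (Wang et al., 2025). Marchetti et al. (2026) analyze two-layer networks on the full group table, where exponential width is required, and construct efficient recurrent solutions. Here a recurrent solution is found by training on a vanishing fraction of the table. Free variables at hidden layers also appear in the method of auxiliary coordinates (Carreira-Perpiñán & Wang, 2014), where they are private to each example.

**Tensor thresholds and landscapes.** Pairing observations that share indices underlies sum-of-squares and spectral tensor completion (Barak & Moitra, 2016; Montanari & Sun, 2018). Feldman et al. (2015) give statistical-query evidence that $n^{k/2}$ is the computational threshold for planted XOR. For tensor PCA, modified gradient methods approach the corresponding threshold by smoothing (Anandkumar et al., 2017; Biroli et al., 2020) or overparameterization (Ding et al., 2025). An extra matrix observation can also remove bad minima (Sarao Mannelli et al., 2019).

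The exponent $k/2$ is therefore known. What is new here is that weight decay performs the pairing, and that the resulting landscape is benign at every depth. Cai et al. (2019) ask for tensor-completion losses that have no bad local minima and need no careful initialization. Theorem 1 gives one for rank-one sign tensors and for products of unitary matrices.

## 4 CONCLUSION

Where a network memorizes can determine whether it generalizes efficiently. Shared memory and weight decay give a deep composition a benign landscape, at a sample cost governed by $\sqrt K/\rho$. Weak group labels then yield an exponential speedup, and input prefixes alone reach the conjectured computational threshold.

## A PROOF CONVENTIONS

**Guide to the proofs.** Appendix B eliminates the memory and compares the remaining objective with a population potential. Appendix C analyzes that potential. Appendices D–G prove the main results in order.

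The constants $C,c>0$ are absolute and do not depend on $C_0$, which is chosen last. For matrices, write $\tau=p^{-1}\mathrm{tr}$, $\|X\|_2^2=\tau(X^*X)$ and $\|X\|_1=\tau|X|$. The operator norm is $\|X\|$, and $\mathrm{Re}\,X=(X+X^*)/2$.

Put $\Delta=1+\lambda$, $\xi=(m,h)$ and $\kappa=\sum_\ell\kappa_\ell=\eta Q$. Then

$$\eta\le\kappa\le\epsilon,\qquad \kappa^2\le\eta\epsilon.\tag{3}$$

Let $A_{>\ell}=A_k(x_k)\cdots A_{\ell+1}(x_{\ell+1})$, define $g_{>\ell}$ likewise, and set $M_\ell=\mathbb E[g_{>\ell}^*A_{>\ell}]$. Independence gives

$$M_k=I,\qquad M_{j-1}=\mathbb E_{x_j}[g_j^*M_jA_j],\qquad \mathcal E=2-2\,\mathrm{Re}\,\tau(M_0).$$

With $S_\ell=p\Sigma_\ell/\rho_\ell$, so that $I\preceq S_\ell\preceq4I$, the population potential is

$$\Phi(A)=2\Delta\,\mathrm{Re}\,\tau(M_0)+\sum_{\ell=1}^{k-1}\tau(M_\ell^*S_\ell M_\ell).$$

A *layer curve* replaces $A_j(x)$ by $A_j(x)e^{itH(x)}$ in a single layer $j$, where each $H(x)$ is Hermitian with $\|H(x)\|\le1$. Primes denote derivatives along it at $t=0$.

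Within distance one of $\{\mathcal J\le4\}$, we have $|\xi|,|z|\le C/\sqrt\lambda$. By the product rule, the derivatives of $\mathcal J$ in $(\theta,z)$ up to order three are bounded there by $L=(Ck/\lambda)^C\ge3$. We take $\beta=1/L$. A gradient step then lowers $\mathcal J$ by at least $\frac\beta2|\nabla_\theta\mathcal J|^2$.

## B EXACT REDUCTION AND COLLISIONS

Write $\widehat y=zf_A+Z(A)m+\sqrt Nh$, and give the output space the norm $\|\cdot\|_N$. Define $\zeta_{\ell i}=A_{>\ell}(x_i)^*y_i$ and

$$\widehat U_\ell(A)=\frac{K_\ell}{N^2}\sum_{i\ne j}\mathbf 1\{R_{\ell i}=R_{\ell j}\}\langle\zeta_{\ell i},\zeta_{\ell j}\rangle .$$

**Lemma 5 (Exact reduction).** *Let $\bar{\mathcal J}=\min_\xi\mathcal J$, $e=y-zf_A$, $\mathcal K=ZZ^*$ and $\mathcal W=(I+\mathcal K/\Delta)^{-1}$. Then $\|\mathcal K\|\le\kappa$, and*

$$\bar G:=\frac{2\Delta}{\lambda}\bar{\mathcal J}=\langle e,\mathcal We\rangle_N,\qquad \langle y,\mathcal Ky\rangle_N=\frac{\kappa\|y\|_N^2}{N}+\eta\sum_\ell\frac{\widehat U_\ell}{\rho_\ell}.$$

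*Proof.* The map $h\mapsto\sqrt Nh$ is an isometry, and block $\ell$ of $Z$ has norm at most $\sqrt{\kappa_\ell}$. The ridge regression formula gives $\bar{\mathcal J}=\frac\lambda2\langle e,(\lambda+I+\mathcal K)^{-1}e\rangle_N$. Moreover,

$$|Z^*y|^2=\sum_\ell\kappa_\ell\sum_u\Big|\frac1N\sum_{i:R_{\ell i}=u}\zeta_{\ell i}\Big|^2 .$$

Expand the squares and use $|\zeta_{\ell i}|=|y_i|$. □

**Lemma 6 (Uniform collision bound).** *With probability at least $0.99$, simultaneously for all tuples of matrices with $\|A_\ell(x)\|\le1$,*

$$\big|\mathrm{Re}\langle y,f_A\rangle_N-\mathrm{Re}\,\tau(M_0)\big|+\sum_\ell\big|\widehat U_\ell/\rho_\ell-\tau(M_\ell^*S_\ell M_\ell)\big|\le C\epsilon .$$

*Proof.* Fix a layer and drop its index. Put $\epsilon_1=\epsilon/k$ and $\Lambda=\log(Q/\epsilon)$. Let $N_u$ count the examples routed to $u$, and define

$$\widehat\Sigma=\frac K{N^2}\sum_uN_u(N_u-1)\bar s_u\bar s_u^* .$$

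*The routes.* With probability at least $1-1/(200k)$,

$$\max_uN_u\le b:=C(N/K+\Lambda),\qquad \sum_{N_u\ge2}N_u^2\le\frac{CkN^2}K,\qquad \sqrt p\,\|\widehat\Sigma-\Sigma\|_F\le C\epsilon_1\rho.\tag{4}$$

The first bound is Chernoff's inequality with a union bound. The second is Markov's inequality, since $\mathbb E\sum_uN_u(N_u-1)\le2N^2/K$.

For the third, $\widehat\Sigma$ is $(1-1/N)$ times a U-statistic with mean $\Sigma$ and kernel $\phi=K\mathbf 1\{R=R'\}\bar s_R\bar s_R^*$. Since $\mathrm{tr}\,\Sigma\le4\rho$,

$$\mathbb E\|\phi\|_F^2=K^2\sum_u\pi_u^2|\bar s_u|^4\le4K\rho,\qquad \mathbb E\|\mathbb E[\phi\mid R]\|_F^2=K^2\sum_u\pi_u^3|\bar s_u|^4\le8\rho .$$

Its variance is therefore at most $C(K\rho/N^2+\rho/N)$. Chebyshev's inequality and (2) give the bound.

*A fixed tuple.* Condition on this layer's routes, assuming (4). Assumption 1 gives $\zeta_i=M^*\bar s_{R_i}+w_i$, where the $w_i$ are independent, centered and bounded by $4$. Thus

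$$\widehat U=\mathrm{tr}(M^*\widehat\Sigma M)+\frac{2K}{N^2}\sum_i(N_{R_i}-1)\,\mathrm{Re}\langle M^*\bar s_{R_i},w_i\rangle+\frac K{N^2}\sum_uW_u,$$

where $W_u=|\sum_{R_i=u}w_i|^2-\sum_{R_i=u}|w_i|^2$.

By (4), the first term is within $C\epsilon_1\rho$ of $\mathrm{tr}(M^*\Sigma M)$. By Hoeffding's inequality, the second is sub-Gaussian with variance proxy $CKb\,\mathrm{tr}\widehat\Sigma/N^2\le CKb\rho/N^2$.

The $W_u$ are independent and centered, and they vanish when $N_u\le1$. The norm $|\sum_{R_i=u}w_i|$ has mean at most $4\sqrt{N_u}$ and bounded differences. Hence $W_u$ has sub-exponential norm at most $CN_u$. By Bernstein's inequality, with probability at least $1-4e^{-t}$ the last two terms have total magnitude at most

$$C\left(\frac{\sqrt{\rho Kbt}}N+\frac{\sqrt{kKt}}N+\frac{Kbt}{N^2}\right).$$

Take $t=Ckd\Lambda$. Then (2) gives $Kbt/N^2\le C\epsilon_1^2\rho$, and the whole expression is at most $C\epsilon_1\rho$.

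*All tuples.* The tuples form the unit ball of the norm $\max\|A_\ell(x)\|$ in real dimension $2kd$. In this norm, $\widehat U/\rho$ and its population counterpart are $CkQ$-Lipschitz. An $\epsilon_1/(kQ)$-net has logarithmic size $O(kd\Lambda)$, so a union bound over the net and the layers applies. For $\langle y,f_A\rangle_N$, Hoeffding's inequality on the same net gives error $C\sqrt{t/N}+C\epsilon\le C\epsilon$. □

## C THE POPULATION LANDSCAPE

Testing curvature with a perturbation common to all tokens is familiar from group synchronization (McRae & Boumal, 2024). Here we must also prevent errors from multiplying across layers.

**Lemma 7 (No traps at any depth).** *If $|\Phi'|\le2\alpha$ and $\Phi''\le2\alpha$ along every layer curve at $A$, then*

$$\mathcal E(A)\le\Gamma\alpha,\qquad \Gamma=\min\{Cpk^4,(Ck)^k\}.$$

*Proof.* Let $D_j=1-\|M_j\|_1$, so that $D_k=0$. Fix $j$ and write $B(x)=g_j(x)^*M_jA_j(x)$. Each $B$ is a contraction with the singular values of $M_j$, and $M_{j-1}=\mathbb EB$.

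The potential depends on $A_j$ only through $M_{j-1}$. Adding $X$ to $M_{j-1}$ changes it by $2\,\mathrm{Re}\,\tau(F^*X)+\mathcal Q(X)$, for a matrix $F$ and a nonnegative Hermitian form $\mathcal Q$. The maps $M_{j-1}\mapsto M_\ell$ for $\ell<j$ are averages of two-sided unitary multiplications, so $\|F\|\le4k$. If $j\ge2$, the term $\ell=j-1$ gives $\mathcal Q(X)\ge\|X\|_2^2$. If $j=1$, then $F=\Delta I$.

Write $F^*B=\Psi_1+i\Psi_2$ with $\Psi_1,\Psi_2$ Hermitian. The hypotheses become

$$|\mathbb E\tau(\Psi_2H)|\le\alpha,\qquad \mathcal Q(\mathbb E[BH])\le\mathbb E\tau(\Psi_1H^2)+\alpha.\tag{5}$$

Take a polar decomposition $F=W|F|$ with $W$ unitary, and replace $(F,B)$ by $(|F|,W^*B)$. This preserves $F^*B$ and $\|\mathbb E[BH]\|_2$, so we may assume $F\succeq0$. Set $D=\mathbb E\tau(I-\mathrm{Re}\,B)$. Then $D_{j-1}\le D$, and $D=\mathcal E/2$ when $j=1$.

*Step 1: every token follows $F$.* In (5), the choice $H=\mathrm{sign}\,\Psi_2$ gives $\mathbb E\|\Psi_2\|_1\le\alpha$. Taking $H$ to be the negative spectral projection of $\Psi_1$ gives $\mathbb E\tau((\Psi_1)_-)\le\alpha$. Hence $\mathbb E\|FB\|_1\le\mathbb E\tau(\Psi_1)+3\alpha$.

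Write $B=YU$, with $0\preceq Y\preceq I$ and $U$ unitary. Then $\tau(I-Y)=D_j$ and $\|FB\|_1\ge\tau(FY)$. Therefore

$$\mathbb E\,\mathrm{Re}\,\tau(FY(I-U))\le3\alpha,\qquad \omega:=\mathbb E\,\mathrm{Re}\,\tau(F(I-B))\le4kD_j+3\alpha.\tag{6}$$

*Step 2: $F$ has few small eigenvalues.* Let $P$ be the spectral projection of $F$ on $[0,1/4)$. We claim that

$$\tau(P)\le C(kD_j+\alpha).\tag{7}$$

For $j=1$, $P=0$. For $j\ge2$, put $X=PBP$. Since $I-P\preceq4F$ and $(I-B)(I-B)^*\preceq2(I-\mathrm{Re}\,B)$,

$$\mathbb E\|(I-P)BP\|_2^2\le\mathbb E\|(I-P)(I-B)\|_2^2\le8\omega .$$

Also $\|BP\|_2^2\ge\tau(P)-2D_j$. Thus $\mathbb E\|X\|_2^2\ge\tau(P)-2D_j-8\omega$. Expanding $\|\mathbb E[XX^*]-P\|_2^2\ge0$ now gives

$$\|\mathbb E[XX^*]\|_2^2\ge\tau(P)-4D_j-16\omega .$$

For an upper bound, use the Hermitian contractions $H_1=(X+X^*)/2$ and $H_2=(X-X^*)/(2i)$. They satisfy $XX^*=PB(H_1-iH_2)$ and $H_1^2+H_2^2\preceq P$. Since $\|PF\|\le1/4$, inequality (5) gives

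$$\|\mathbb E[XX^*]\|_2^2\le2\sum_{a=1}^2\|\mathbb E[BH_a]\|_2^2\le\tfrac12\tau(P)+4\alpha .$$

Comparing the two bounds and using (6) proves (7).

*Step 3: a bound independent of $p$.* Since $0\preceq I-\mathrm{Re}\,B\preceq2I$,

$$D\le2\tau(P)+4\omega\le C(kD_j+\alpha).$$

Iterating from $j=k$ gives $\mathcal E\le(Ck)^k\alpha$.

*Step 4: a bound polynomial in $k$.* Suppose the right side of (7) is below $1/p$. Then $P=0$, so $F\succeq I/4$. Put $u^2=\mathbb E\|I-U\|_2^2$ and $v=\|I-Y\|_2\le\sqrt p\,D_j$. By (6) and Cauchy–Schwarz,

$$u^2/8\le\mathbb E\,\mathrm{Re}\,\tau(F(I-U))\le3\alpha+4kvu .$$

Hence $u^2\le48\alpha+Ck^2v^2$. The identity $I-YU=(I-Y)+(I-U)-(I-Y)(I-U)$ yields

$$D\le D_j+u^2/2+vu\le D_j+48\alpha+Ck^2pD_j^2 .$$

The coefficient of $D_j$ is exactly one. If $\alpha\le c/(pk^4)$, downward induction gives $D_j\le49(k-j)\alpha$ and keeps the right side of (7) below $1/p$. The last step gives $\mathcal E\le98k\alpha$. If $\alpha>c/(pk^4)$, then $\mathcal E\le4\le Cpk^4\alpha$. □

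## D PROOF OF THEOREM 1

*Proof.* Work on the event of Lemma 6 and set $\gamma=\lambda^4\eta\epsilon/(8npL^3)$. Let $(A,\xi)$ be $\gamma$-stationary.

The objective is $\lambda$-strongly convex in $\xi$. Its minimizer $\xi^\star(A)$ is $(L/\lambda)$-Lipschitz, and $|\xi-\xi^\star|\le\gamma/\lambda$. Since $\bar{\mathcal J}\le\frac12\|e\|_N^2\le3$, the derivative bounds apply, and $(A,\xi^\star)$ is $(2L\gamma/\lambda)$-stationary.

Lift a layer curve to $(A(t),\xi^\star(A(t)))$. Its speed is at most $2L\sqrt{np}/\lambda$. Its acceleration lies in the $\xi$ directions, where the gradient vanishes. Consequently

$$|\bar G'|\le4\eta\epsilon,\qquad \bar G''\ge-4\eta\epsilon.\tag{8}$$

Define $\widehat\Phi=2\Delta\,\mathrm{Re}\langle y,f_A\rangle_N+\sum_\ell\widehat U_\ell/\rho_\ell$. Lemma 5 and the identity $\mathcal W=I-\mathcal K/\Delta+\mathcal K^2\mathcal W/\Delta^2$ give

$$\bar G=\text{const}-\frac\eta\Delta\widehat\Phi+\mathcal R,\qquad \mathcal R=\frac{\langle y,\mathcal Ky\rangle_N-\langle e,\mathcal Ke\rangle_N}{\Delta}+\frac{\langle e,\mathcal K^2\mathcal We\rangle_N}{\Delta^2}.$$

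Along a layer curve, $f_A$ and its first two derivatives have norm at most one. Likewise, $Z$ and its first two derivatives have norm at most $\sqrt\kappa$. By (3), $|\mathcal R'|+|\mathcal R''|\le C(\eta\kappa+\kappa^2)\le C\eta\epsilon$. So (8) gives $|\widehat\Phi'|\le C\epsilon$ and $\widehat\Phi''\le C\epsilon$.

As a function of one layer, $\widehat\Phi-\Phi$ is a real polynomial of degree at most two. By Lemma 6, it is bounded by $C\epsilon$ on the unit ball. Evaluating it at $0$ and $\pm X$ bounds its linear and quadratic parts by $C\epsilon$, and polarization bounds the associated bilinear form. The position, velocity and acceleration of a layer curve all lie in this ball. The first two derivatives of $\widehat\Phi-\Phi$ are therefore $O(\epsilon)$.

Lemma 7 now applies with $\alpha=C\epsilon$, giving

$$\mathcal E(A)\le C\Gamma\epsilon.\tag{9}$$

Since $k\Gamma\epsilon\le C\delta/C_0$, this is at most $\delta$. □

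## E PROOF OF THEOREM 2

The next lemma adapts the coupling argument of Jin et al. (2017). See Criscitiello & Boumal (2019) for general manifolds.

**Lemma 8 (Escape).** *There are polynomial choices of $T_0,T_1,1/\nu$ for which some iterate before $T_1$ is $\gamma$-stationary with probability at least $0.99$. The perturbations have total length at most $\gamma$ and raise $\mathcal J$ by at most $\gamma$ in total.*

*Proof.* Let $\mathsf n$ be the real dimension of the parameter space. Choose $T_0$ so that $S=\beta T_0$ equals $C\gamma^{-1}\log(L\mathsf n/\gamma)$ up to rounding. Set

$$r=\frac c{LS}\le\gamma,\qquad E=\Big\lceil\frac{32S}{\beta r^2}\Big\rceil,\qquad \nu=\frac r{4LE},\qquad T_1=ET_0 .$$

The claims about the perturbations follow from this choice of $\nu$. Initially $\mathcal J\le3$, so $\mathcal J<4$ throughout.

Consider an epoch of $T_0$ updates whose starting point, before its perturbation, is not $\gamma$-stationary. If the gradient there has norm at least $r$, the first update lowers $\mathcal J$ by at least $\beta r^2/8$.

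Otherwise the Hessian $H$ has least eigenvalue $-\omega<-\gamma$. In exponential coordinates $u$ at the starting point, an update is $u\mapsto\log(e^ue^{-\beta\nabla\mathcal J})$. On $|u|\le r$ the gradient is $O(Lr)$, so the Baker–Campbell–Hausdorff formula shows that this map has derivative $I-\beta H+O(\beta Lr)$.

Take two runs that stay in this ball and whose initial difference $d_0$ lies along a fixed least eigenvector. Since $T_0\beta Lr=c$ is small, induction gives

$$|d_t-(1+\beta\omega)^td_0|\le\tfrac12(1+\beta\omega)^t|d_0|\qquad(t\le T_0).$$

Thus $|d_0|\le4re^{-\gamma S/2}$. Slicing the perturbation ball along this eigenvector shows that the run stays in the ball with probability at most $4\sqrt{\mathsf n}\,e^{-\gamma S/2}/\nu\le0.01/E$. A run that leaves travels at least $r/2$, so by Cauchy–Schwarz its updates lower $\mathcal J$ by at least $r^2/(8S)$.

With probability at least $0.99$, the updates of every such epoch therefore lower $\mathcal J$ by at least $\beta r^2/(8S)$. This cannot happen in all $E$ epochs, because $\mathcal J\ge0$. □

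*Proof of (i).* While $|m|\le1$, we have $\min_h\mathcal J\le C\lambda$. Strong convexity in $h$ gives $|\nabla\mathcal J|^2\ge2(\mathcal J-\min_h\mathcal J)$. Since $\gamma\le\lambda$, it follows that $\mathcal J_t\le3e^{-\beta t}+C\lambda$.

For $\beta t\le\lambda^{-1/2}$, this gives $\sum_{s\le t}\beta\|y-\widehat y_s\|_N\le C$. Decay contracts $m$, and the data gradient in $m$ has norm at most $\sqrt\kappa\|y-\widehat y\|_N$. Thus $|m|\le C\sqrt\kappa<1$, which closes the induction. Finally,

$$|\nabla_A\mathcal J|\le\sqrt k\,(\eta+\sqrt\kappa|m|)\|y-\widehat y\|_N .$$

So $A$ moves at most $C\sqrt k\kappa$. As $\mathcal E$ is $2\sqrt k$-Lipschitz, it changes by at most $Ck\epsilon\le\delta$. □

*Proof of (ii).* Write $G=2\Delta\mathcal J/\lambda$ and $\bar G=G_0(A)-2zG_1(A)+z^2G_2(A)$. Put $G_*=\min_AG_0\le\|y\|_N^2$.

The recursion for $M_\ell$ gives $\|M_\ell\|_2^2\ge\|M_0\|_2^2\ge1-\mathcal E$. Hence $0\le\tau(S_\ell)-\tau(M_\ell^*S_\ell M_\ell)\le4\mathcal E$. Lemmas 5 and 6, with (3), then give

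$$0\le G_0-G_*\le\eta(4k\mathcal E+C\epsilon),\qquad |G_1-1+\mathcal E/2|\le C\epsilon,\qquad 1-\epsilon\le G_2\le1.\tag{10}$$

For $0<z\le2$, define

$$V=\frac{G-G_*}z+2-z=\frac{G_0-G_*}z+\frac{G-\bar G}z+2(1-G_1)+z(G_2-1).\tag{11}$$

Then $\mathcal E\le V+C\epsilon$.

At the point supplied by Lemma 8, inequality (9) holds and $\mathcal J-\bar{\mathcal J}\le\gamma^2/(2\lambda)$. Afterwards $\mathcal J$ rises by at most $\gamma\le\lambda\eta\epsilon$. With $z=\eta$, equations (10) and (11) show that $V\le\delta_0:=Ck\Gamma\epsilon$ from then on. Thus $\mathcal E\le\delta_0+C\epsilon\le\delta$. □

*Proof of (iii).* Take $\mu\le\beta$, and put $w=\sqrt{2(\mathcal J-\bar{\mathcal J})}$ and $d_t=z_{t+1}-z_t$. Joint descent and strong convexity in $\xi$ give

$$\sum_{t\ge T_1}w_t^2\le\frac8{\beta\lambda},\qquad \sum_{t\ge T_1}d_t^2\le8\mu.\tag{12}$$

The difference $\mathcal J-\bar{\mathcal J}$ is a nonnegative quadratic in $z$ with leading coefficient at most $1/2$. Hence $|\partial_z(\mathcal J-\bar{\mathcal J})|\le w$, and $w$ is $1$-Lipschitz in $z$.

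Suppose inductively that $V\le2\delta_0$ and $\eta/2\le z\le1-\sqrt{\delta_0}$. By (10) and (11),

$$\partial_z\bar{\mathcal J}=\frac\lambda\Delta(zG_2-G_1)\le-v,\qquad v:=\lambda\sqrt{\delta_0}/4 .$$

Therefore $d_t\ge\mu(v-w_t)\ge\mu\big(v/2-w_t^2/(2v)\big)$. By (12), the total backward movement of $z$ is at most $4\mu/(v\beta\lambda)$.

The change in $\theta$ does not increase $V$ at fixed $z$. Differentiating (11) in $z$ therefore bounds the total increase of $V$ by

$$C\epsilon\sum_t|d_t|+\frac C{\lambda\eta^2}\sum_t(d_t)_-+\frac C{\lambda\eta}\sum_t(w_{t+1}+|d_t|)|d_t| .$$

By (12), the last sum is $O(\sqrt{\mu/(\beta\lambda)})$. For a small inverse-polynomial $\mu$, the backward movement is below $\eta/2$ and $\sum_t|d_t|\le2$. The displayed increase is then below $\delta_0$, after enlarging the constant in $\delta_0$. This closes the induction.

Within $O(1/(\mu v))$ updates, $z$ thus enters $[1-\sqrt{\delta_0},1]$ with $V\le2\delta_0$. At that time

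$$G=G_*-1+(1-z)^2+zV\le G_*-1+3\delta_0,$$

and this bound persists by descent. Let $\mathcal E_z=\mathbb E|zf_A-s_k|^2\ge(|z|-1)^2$. By (10), $G\ge G_*-1+\mathcal E_z-C\epsilon(1+z^2)$. Hence $\mathcal E_z\le C\delta_0\le\delta$ at all later times. With noiseless labels $G_*\le1$, so $|\xi|^2\le G\le3\delta_0\le\delta$. □

## F PROOF OF THE ROUTING PROPOSITION

*Proof.* Permutations act orthogonally on the codes. Every $s_\ell$ is uniform on them, with mean zero and second moment $I/p$. All three routes are independent of the later tokens. Take $\eta=\epsilon/Q^2$.

For (a), loads are equal and $\bar s_u$ is $\sqrt\rho$ times a code. So $K_\ell=q$ and $p\Sigma_\ell=\rho I$. For (b), $K_\ell=qn^\ell$ and $p\Sigma_\ell=I$. Substitute into (2), noting that $1/\epsilon$ is always polynomial and is bounded for fixed $k,\delta$.

For (c), consider a layer with $P=qn^\ell$ prefixes and random function $H$. Chernoff's inequality gives loads at most $2/K$ with probability $1-o(1)$. If $s_w$ is the state after prefix $w$, then

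$$\frac{pP}K\Sigma_\ell=I+\frac pP\sum_{w\ne w'}\mathbf 1\{H(w)=H(w')\}s_ws_{w'}^* .$$

The last term has mean $-I/K$, because $\sum_ws_w=0$. The indicators of distinct unordered pairs are pairwise independent, so its Frobenius variance is at most $2p^2/K$. Thus Assumption 1 holds with $\rho_\ell=K/(2P)$, with probability $1-o(1)$.

Since $K\ge n$, this layer requires $\widetilde O(P\sqrt{n/K})\le\widetilde O(n^{k-1/2}/\sqrt K)$ examples. Unhashed layers require $\widetilde O(n^{k/2})$, which is no larger. □

## G PROOF OF THE RANDOM-ROUTE COMPARISON

*Proof of (i).* The aligned bound is Theorem 2, since $\log N=O(k)$. Now let the routes be independent fair bits.

Here $|M_0|=\prod_\ell|\cos(\psi_\ell/2)|$, where $\psi_\ell\in[-\pi,\pi]$ is the phase difference between the two values of $g_\ell^*A_\ell$. The initial $\psi_\ell$ are independent and uniform. With probability $1-o(1)$, at least $k/3$ of them satisfy $|\psi_\ell|\ge\pi/2$. On the ball of radius $1/2$ around the initial trunk, each phase difference moves by at most $1/\sqrt2$. Throughout this ball, $|M_0|\le0.91^{k/3}$ and $\mathcal E\ge1$.

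Each average $N^{-1}\sum_i\mathbf 1\{R_{\ell i}=u\}A_{>\ell}(x_i)^*e_i$ has mean zero, because $s_0$ is a fair sign independent of the routes. The same holds for $\langle y,f_A\rangle_N-M_0$. By Hoeffding's inequality on a $1/N$-net of the $2k$ phases, all these quantities are at most $2^{-ck}$ uniformly in $A$, with probability $1-o(1)$.

Lemma 5 gives $0\le\|e\|_N^2-\bar G\le|Z^*e|^2$. So $\bar{\mathcal J}$ varies by at most $2^{-ck}$ on the ball. Its Hessian is bounded by $\mathrm{poly}(k)$. After decreasing $c$, Taylor's theorem gives $|\nabla\bar{\mathcal J}|\le2^{-ck}$ on the ball of radius $1/4$.

It remains to control the effect of the moving memory. For $|\xi|\le C/\sqrt\lambda$, the product rule gives

$$\|\partial_\xi\nabla_A\mathcal J\|\le C\sqrt k\big(\eta+\sqrt\kappa|m|+\sqrt\kappa\|y-\widehat y\|_N\big)\le b:=C\sqrt{k\kappa/\lambda}=o(1).$$

Thus $\xi^\star$ is $(b/\lambda)$-Lipschitz. Let $w_t=|\xi_t-\xi^\star(A_t)|$, and let $l_t$ be the length of the step in $A$. Inside the smaller ball, a gradient update satisfies

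$$l_t\le\beta(2^{-ck}+bw_t),\qquad w_{t+1}\le(1-\beta\lambda)w_t+(b/\lambda)l_t .$$

We have $w_0=O(1)$, and the perturbations have total length $o(1)$. Summing both inequalities gives $\sum_{s<t}l_s\le2t\,2^{-ck}+o(1)$. The trunk therefore stays in the ball for $2^{\Omega(k)}$ updates. □

*Proof of (ii).* We use the mixture argument of Paninski (2008). Given the inputs, labels and hidden signs, the likelihood ratio of the routes $R_{\ell i}=(u_{\ell i},b_{\ell i})$ against uniform routes is

$$\prod_{\ell,i}\big(1+\sqrt\rho\,\omega_\ell(u_{\ell i})s_{\ell i}b_{\ell i}\big).$$

For independent copies $\omega,\omega'$ of the hidden signs, the averaged ratio has second moment

$$\prod_\ell\mathbb E\Big(1+\frac{2\rho}K\sum_u\omega_\ell(u)\omega'_\ell(u)\Big)^N\le\cosh(2N\rho/K)^{kK/2}\le e^{kN^2\rho^2/K}.$$

Cauchy–Schwarz gives the total variation bound.

Suppose a learner as in the statement exists. It reads polynomially many examples, so the distance is $o(1)$. Given noisy parity examples $(x,b)$, draw a fair sign $s_0$, set $y=2s_0(-1)^b$, and attach uniform routes. With probability $2/3-o(1)$, the learner returns a predictor whose real part has the wrong sign on at most $1/5$ of the inputs.

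Comparing its signs at a uniform input and at the same input with bit $\ell$ flipped gives $\sigma_\ell$ with probability at least $3/5$. Majority votes recover $\sigma$ in polynomial time, contradicting the assumption. □

## H LIMITATIONS

First, the model is stylized. Its trunk is linear in the state, with untied unitary transitions. Its experts are weakly coupled vectors used only during training, and their mobilities require knowing the alignment up to a constant. The results do not describe a Transformer with a learned router, and the polynomial bounds are not optimized.

Second, alignment here concerns the intermediate state, whereas ComRoute groups examples by rule marker. Held-out inputs follow the training distribution, so deliberately excluded factor combinations are not covered.

Third, the unconditional separation in Theorem 4(i) counts full-batch updates on an exponentially large sample, although that sample is a vanishing fraction of the table. At polynomial sample size, the lower bound rests on the hardness of noisy parity.
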